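# Facility Location with Ordered Hierarchical Costs: A Constant Factor and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric facility location in which a facility pays to install the services that its clients request. We give a randomized constant-factor approximation algorithm when the services form a hierarchy of any depth and the facilities can be ordered so that earlier ones are no more expensive for any service. Opening costs are arbitrary. This model contains both the two-level ordered problem of Shmoys, Swamy and Levi and the multilevel problem with identical facilities of Svitkina and Tardos.

We also prove a converse. For the sum of two hierarchies, every constant factor is NP-hard, even with identical facilities. For requests of bounded size we classify all families of request patterns and of partial orders on the facilities. A constant factor is achievable if the number of distinct requests is bounded. It is also achievable if the requests fit into a tree with boundedly many copies of each service and the orders have bounded width. In all other cases every constant factor is NP-hard.

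## 1 Introduction

The metric uncapacitated facility location problem asks us to open facilities and connect clients to them, at minimum total opening cost plus distance. In many applications the cost of a facility also depends on which clients it serves, because different clients need different services. If each facility prices the services arbitrarily, the problem is as hard as set cover [14]. If all facilities share one monotone submodular cost function, the best ratio in the value-oracle model is now known to be $\Theta(\log\log n)$, where $n$ is the number of clients [1, 2]. So a constant factor requires more structure.

Two kinds of structure are known to suffice. Shmoys, Swamy and Levi [14] allow prices to vary between facilities in an *ordered* way, with one level of services. Svitkina and Tardos [15] allow a *hierarchy* of services of any depth, with identical facilities. In this paper we show that the two can be combined. We also show that, for requests of bounded size, hierarchy and order account for all nontrivial cases in which a constant factor is possible.

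**Our models and methods.** Our algorithm is for the following problem.

**Definition 1.1** *Facility location with ordered hierarchical costs* has as input facilities $\mathcal F=\{1,\dots,m\}$, clients $\mathcal D$, a metric $\mathrm{dist}$ on $\mathcal F\cup\mathcal D$, and a rooted tree $T$. Client $j$ requests the nodes on a path $P_j$ that starts at the root. Facility $i$ has an opening cost $o_i\ge0$ and an installation cost $c_i(v)\ge 0$ for each node $v$, where
$$c_1(v)\le c_2(v)\le\dots\le c_m(v)\qquad\text{for every } v\in T .$$
Serving a nonempty set $S$ of clients at $i$ costs $o_i+\sum_{v\in T_S}c_i(v)$, where $T_S=\bigcup_{j\in S}P_j$. We seek an assignment of clients to facilities that minimizes these costs plus the distances from clients to their facilities.

Our main result (Theorem 4.6) is a randomized algorithm whose expected cost is at most 964 times the value of the natural linear program. We have not optimized the constant, which is far larger than those known for the two special cases.

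The algorithm repeatedly rebuilds its solution, using randomized versions of the *aggregate* and *disperse* moves of [15]. With identical facilities, a set of clients can move to a nearby facility at no increase in price. With ordered costs, some clients in the set need a close facility and others need a cheap one, and serving them separately duplicates their common services. We resolve this conflict with a packing argument. On average, a facility sees other copies of a service at only a constant number of distance scales before it sees a cheaper copy. This lets us split the clients into those handled in order of distance and those handled in order of price.

To state the converse we need a more general model.

**Definition 1.2** A *request system* $H$ is a finite family of nonempty finite sets of services. Let $\Pi$ be a nonempty finite poset of facility types. In an *instance over* $(H,\Pi)$, each client requests a member of $H$, and each facility has a type and an arbitrary opening cost. The input gives a nonnegative cost for each service at each type, nondecreasing along $\Pi$. A facility pays once for each service requested by its clients. Connection costs are metric.

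The *repetition* $\mu(H)$ measures how far $H$ is from a hierarchy. Consider rooted trees whose non-root nodes are labeled by services, such that each request is the set of labels on some path from the root. Then $\mu(H)$ is the least $\mu$ for which such a tree uses each label at most $\mu$ times.

Take any nonempty family of request systems with requests of bounded size, and any nonempty family of posets. Theorem 6.3 gives a constant factor if $|H|$ is bounded, or if $\mu(H)$ and the width of $\Pi$ are both bounded. It shows that every constant factor is NP-hard otherwise. The main step is Theorem 5.5, which needs no bound on request sizes: *every* sufficiently dense pattern of service pairs is hard, even with identical facilities.

**Motivation.** Sites differ in rent, labor and bandwidth, so a common catalog of services is rarely priced identically everywhere. Svitkina and Tardos [15] point out that hierarchical costs scaled by a facility-dependent factor model data gathering in sensor networks, a case their algorithm does not cover. Definition 1.1 includes these costs, $c_i(v)=w_i\,c(v)$. It also allows prices to grow at different rates for different services, and services that are affordable only at sufficiently good sites.

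**Related work.** Service installation costs were introduced by Shmoys, Swamy and Levi [14] and by Ravi and Sinha [13]. The former give a 6-approximation for the two-level case of Definition 1.1. Svitkina and Tardos [15] give a $(4.237+\epsilon)$-approximation for identical hierarchical costs, and an $O(\log n)$-approximation for arbitrary monotone submodular costs. To our knowledge the latter was the best bound for Definition 1.1. Abbasi et al. [1] obtain $O(\log\log n)$ for costs of the form $w_i\,g(S)$ or $o_i+g(S)$, with $g$ monotone submodular. Elmachtoub, Natura and Neuwohner [2] prove a matching oracle lower bound for specially constructed matroid rank functions, and convert it to computational hardness. Our hardness result gives no growth rate in $n$, but it applies to any prescribed dense pattern, and two services per client suffice.

Several of our tools are borrowed. Filtering is due to Lin and Vitter [10]. Lemma 2.1 is a primal-dual argument in the style of [8, 14], close to Mahdian's treatment of priority facility location [11]. Sampling the LP solution to shrink the connection cost is used in [1]. Lemma 4.3 resembles the linear size bound for net-trees [6]. The reduction uses a coloring idea of Häggkvist and Hell [5], finite groups without short coset cycles in the spirit of Otto [12], and unbalanced subgraphs as in Kühn and Osthus [9].

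**Notation.** We compare facilities by index, so $i\le l$ implies that $i$ is at least as cheap as $l$ for every node. Distinct points may be at distance zero. We assume that every node of $T$ lies on some $P_j$. For a current assignment $f$, we write $\mathcal D(i)$ for the clients of $i$, $F$ for the installation cost, and $C$ for the connection cost. The set of facilities using node $v$ is $V_v=\{i:v\in T_{\mathcal D(i)}\}$. If $v$ is an ancestor of $u$, then $V_u\subseteq V_v$.

## 2 Linear program and the opening cost

In this section we choose the open facilities once and for all. We begin by solving the relaxation
$$\begin{aligned}\min\ &\sum_i o_iz_i+\sum_{i,v}c_i(v)y_{iv}+\sum_{i,j}\mathrm{dist}(j,i)x_{ij}\\ \text{s.t. }&\sum_i x_{ij}=1,\qquad 0\le x_{ij}\le z_i,\qquad x_{ij}\le y_{iv}\quad(v\in P_j).\end{aligned}\tag{1}$$
Let $(x^*,y^*,z^*)$ be optimal, and let $O^*$, $F^*$, $C^*$ be the three terms of its cost.

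Set $R_j=2\sum_i\mathrm{dist}(j,i)x^*_{ij}$. At least half of the mass $x^*_{\cdot j}$ lies within distance $R_j$ of $j$. Let $\pi_j$ be the least index for which
$$N_j=\{i\le\pi_j:\mathrm{dist}(j,i)\le R_j\}$$
has mass at least $1/4$. Then $N_j^+=\{i\ge\pi_j:\mathrm{dist}(j,i)\le R_j\}$ also has mass at least $1/4$. The sets $N_j$ will pay for opening, and the sets $N_j^+$ for installation.

**Lemma 2.1** *In polynomial time we can find $\mathcal O\subseteq\mathcal F$ of opening cost at most $4O^*$ such that every client $j$ has a facility $b(j)\in\mathcal O$ with $b(j)\le\pi_j$ and $\mathrm{dist}(j,b(j))\le5R_j$.*

**Proof.** We maintain values $\beta_j\ge0$, initially zero, with $\sum_{j:i\in N_j}\beta_j\le o_i$ for all $i$. Process the clients by nondecreasing $R_j$. Skip $j$ if some *tentative* facility $i\le\pi_j$ is within $3R_j$ of it. Otherwise call $j$ *active*, raise $\beta_j$ until the constraint of some $i_j\in N_j$ is tight, and make $i_j$ tentative. Afterwards, process the active clients in reverse order. Add $i_j$ to $\mathcal O$ unless $\mathcal O$ already contains some $i\le i_j$ within $2R_j$ of $i_j$.

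Each client $j$ is within $3R_j$ of a tentative facility $i_a\le\pi_j$ with $R_a\le R_j$. Either $i_a$ or the facility that excluded it serves as $b(j)$.

We claim that $|N_j\cap\mathcal O|\le1$ for active $j$. Suppose $i_a,i_{a'}\in N_j\cap\mathcal O$, with $a$ before $a'$ in the first pass. Since $j$ was not skipped, $a$ is not before $j$, so $R_j\le R_a\le R_{a'}$. Thus $\mathrm{dist}(i_a,i_{a'})\le2R_a$ and $\mathrm{dist}(a',i_a)\le3R_{a'}$. Since $a'$ was not skipped, $i_a>\pi_{a'}\ge i_{a'}$. But then $i_{a'}$ would have excluded $i_a$. This proves the claim, and so
$$\sum_{i\in\mathcal O}o_i\le\sum_j\beta_j\le4\sum_j\beta_j\sum_{i\in N_j}z_i^*\le4O^*.\qquad\square$$

**Lemma 2.2** *Let $\rho_j=7R_j$. In polynomial time we can find a fractional assignment $x$ of the clients to $\mathcal O$ such that $x_{ij}>0$ implies $\mathrm{dist}(j,i)\le\rho_j$, and such that, with $y_{iv}=\max\{x_{ij}:v\in P_j\}$,*
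$$\bar F:=\sum_{i,v}c_i(v)y_{iv}\le4F^*.$$

**Proof.** For each facility $l$ that lies in some $N_j^+$, let $j_l$ be such a client with the least $R_j$, and put $\psi(l)=b(j_l)$. Then $\psi(l)\le\pi_{j_l}\le l$. If $l\in N_j^+$, then
$$\mathrm{dist}(j,\psi(l))\le R_j+R_{j_l}+5R_{j_l}\le\rho_j.$$
For each $j$, move its mass on each $l\in N_j^+$ to $\psi(l)$, discard the rest, and rescale by a factor of at most 4. Then $y_{iv}\le4\sum_{l:\psi(l)=i}y^*_{lv}$, and the bound follows from $\psi(l)\le l$. $\square$

Among facilities of $\mathcal O$ at the same location we need only the first, and we discard the others before applying Lemma 2.2. Through the end of Section 4, the facilities are those of $\mathcal O$, and they are at positive distances from one another. Note that $\sum_j\rho_j=14C^*$.

## 3 Aggregate move and the connection cost

The algorithm proceeds in rounds. A round takes an assignment $f$ and, starting from empty facilities, installs nodes by an aggregate move and then by disperse moves. Finally it assigns each client $j$ to the nearest facility at which all of $P_j$ is installed. Let $F'$ and $C'$ be the costs of this new assignment. Then $F'$ is at most the cost of everything installed in the round.

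In the *aggregate move*, each facility $l$ independently draws $\tau_l$ uniformly from $(0,1]$ and installs all nodes $v$ with $9y_{lv}\ge\tau_l$. These nodes are closed under taking ancestors, and the expected total cost is at most $9\bar F$. Facility $l$ installs all of $P_j$ whenever $\tau_l\le9x_{lj}$. So for any set $L$ of facilities,
$$\Pr[\text{no facility of }L\text{ installs all of }P_j]\le\exp\Big(-9\sum_{l\in L}x_{lj}\Big).\tag{2}$$

Define $r_j=\mathrm{dist}(j,f(j))+\rho_j$. Every $l$ with $x_{lj}>0$ is within $r_j$ of $f(j)$. The disperse moves will ensure, for all random choices, that
$$\text{each }P_j\text{ is installed at some facility within }16r_j\text{ of }f(j).\tag{3}$$

**Lemma 3.1** *If (3) holds, then $\mathbb E[C']\le\frac14C+21C^*$.*

**Proof.** By (2), the new distance of $j$ is at most $\rho_j$ except with probability $e^{-9}$. By (3), it is always at most $17\,\mathrm{dist}(j,f(j))+16\rho_j$. Its expectation is therefore at most $\frac14\mathrm{dist}(j,f(j))+\frac32\rho_j$. Now sum over $j$. $\square$

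## 4 Disperse move and the installation cost

We first define the move. We then prove two counting lemmas, and use them to show that a round shrinks the installation cost unless that cost is already $O(\bar F)$.

### 4.1 Definition of a disperse move

Each facility becomes an *anchor* with probability $1/2$, independently of everything else. An anchor $i$ installs its current nodes $T_{\mathcal D(i)}$. Let $A_v$ be the set of anchors in $V_v$.

Every other facility is dispersed, and these moves do not rely on each other's installations. Fix such a facility $i$. The *scale* of an anchor $i'$ is the integer $a$ with $2^{a-1}<\mathrm{dist}(i,i')\le2^a$.

For a facility $l>i$, call a node $v$ *free for* $(i,l)$ if some $i'\in A_v$ satisfies
$$i'\le l\qquad\text{and}\qquad\mathrm{dist}(i,i')\le2\,\mathrm{dist}(i,l).$$
In that case fix one such anchor as the *witness* $w(l,v)$. The choice of witness does not depend on any client.

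For $j\in\mathcal D(i)$ and $v\in P_j$, let $S_j(v)$ be the set of scales of the anchors in $A_v$ within distance $2r_j$ of $i$. These sets shrink as $v$ moves down $P_j$. We divide the facilities $l$ with $x_{lj}>0$ into three kinds:

- $l$ is *cheap* for $j$ if $l\le i$.
- $l$ is *narrow* for $j$ if $l>i$, some node of $P_j$ is free for $(i,l)$, and the lowest such node $u$ has $|S_j(u)|\le12$.
- $l$ is *wide* for $j$ otherwise.

A client is *narrow* if its narrow facilities carry at least $1/3$ of its mass. We handle these clients by price and the others by distance.

**Dispersing by price.** Let $j$ be a narrow client. To each narrow facility $l$ of $j$ attach the scale of $w(l,u)$, where $u$ is as above. This scale lies in $S_j(u)$. Hence it lies in $S_j(u^*)$, where $u^*$ is the highest node of $P_j$ with $|S_j(u^*)|\le12$.

So at most 12 scales occur, and for some scale $a_j$ the set $L_j$ of narrow facilities with that scale has mass at least $1/36$. Let $\hat x_{\cdot j}$ be the restriction of $x_{\cdot j}$ to $L_j$, rescaled to have mass 1. Then $\hat x_{lj}\le36x_{lj}$, and $2^{a_j}\le4r_j$.

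Group the narrow clients of $i$ by $a_j$, and treat each group separately. For the group of scale $a$, draw one $\theta$ uniformly from $(0,1]$. Let $q_j$ be the least $l$ with $\sum_{l'\le l}\hat x_{l'j}\ge\theta$. For a node $v$ requested in the group, let $q(v)$ be the least $q_j$ among the group's clients with $v\in P_j$. We choose a *host* $h(v)$ for each such node, from the root down:

- If $A_v$ contains an anchor $i'\le q(v)$ within $2^a$ of $i$, set $h(v)=i'$.
- Otherwise let $h(v)$ be the host of the parent of $v$, and install $v$ there.

The first case applies at the root. Indeed, $q(\text{root})=q_j\in L_j$ for some $j$, and the witness attached to this facility qualifies.

**Dispersing by distance.** Now consider the remaining clients of $i$. For each node $v$ that they request, let $j(v)$ be one of them with $v\in P_j$ and with the least $r_j$. Again we choose hosts from the root down:

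- If the aggregate move or an anchor installed $v$ at some facility $i'\le i$ within $16r_{j(v)}$ of $i$, set $h(v)=i'$.
- Otherwise let $h(v)$ be the host of the parent of $v$, or $i$ itself if $v$ is the root, and install $v$ there.

In both procedures we say that $v$ is *paid for* when the second case applies.

**Lemma 4.1** *Property (3) holds. Moreover, $h(v)\le q(v)$ when dispersing by price, and $h(v)\le i$ when dispersing by distance.*

**Proof.** The nodes installed at a facility by the aggregate move, or as an anchor, are closed under taking ancestors. By induction, the whole path from the root to $v$ is installed at $h(v)$.

The values $q(v)$ and $r_{j(v)}$ do not decrease down the tree. So, by induction, the first procedure gives $h(v)\le q(v)$ and $\mathrm{dist}(i,h(v))\le2^a$. The second gives $h(v)\le i$ and $\mathrm{dist}(i,h(v))\le16r_{j(v)}$. Taking $v$ to be the last node of $P_j$ proves (3) for the clients of $i$. For the clients of an anchor it is immediate. $\square$

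### 4.2 Bounding the installation cost: two counting lemmas

The first lemma bounds what we will charge to the fractional solution. For a dispersed facility $i$, let
$$W_i=\sum_{l>i}\ \ \sum_{\substack{v\in T_{\mathcal D(i)}\\ v\text{ not free for }(i,l)}}c_l(v)\,y_{lv},$$
and let $W$ be the sum of $W_i$ over all dispersed facilities.

**Lemma 4.2** $\mathbb E[W]\le\bar F$.

**Proof.** Fix $l$ and $v$, and list the facilities $i\le l$ of $V_v$ by nondecreasing distance from $l$. If an anchor $i'$ precedes a dispersed facility $i$ in this list, then $\mathrm{dist}(i,i')\le2\,\mathrm{dist}(i,l)$, so $v$ is free for $(i,l)$. Thus the term $c_l(v)y_{lv}$ is charged only by the initial run of non-anchors in the list. The expected length of this run is at most $\sum_{k\ge1}2^{-k}=1$. $\square$

The second lemma explains why few scales matter. For a set $X$ of facilities and any facility $i$, let $\nu(i,X)$ be the number of integers $a$ such that

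1. some $i'\in X$ has $2^{a-1}<\mathrm{dist}(i,i')\le2^a$, and
2. no $i''\in X$ with $i''<i$ is within $2^{a+2}$ of $i$.

**Lemma 4.3** *For every set $X$ and every node $v$,*
$$\sum_{i\in X}c_i(v)\,\nu(i,X)\le3\sum_{i\in X}c_i(v).$$
*Consequently, $\mathbb E\big[\sum_v\sum_{i\in V_v}c_i(v)\,\nu(i,A_v)\big]\le3F$.*

**Proof.** We first take unit weights. Let $\kappa(a)$ be the largest size of a subset of $X$ with all pairwise distances greater than $2^a$. Let $I_a$ be the set of $i\in X$ for which $a$ is counted. By condition 2, points of $I_a$ are more than $2^{a+2}$ apart.

Take a set that attains $\kappa(a+2)$. For each $i\in I_a$, it has at most one point within $2^{a+1}$ of $i$. Remove these points, and add each $i\in I_a$ together with a partner $i'$ from condition 1. The added points are more than $2^a$ from the retained ones. Points of different added pairs are more than $2^{a+1}$ apart. So all distances exceed $2^{a-1}$, and
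$$|I_a|\le\kappa(a-1)-\kappa(a+2).$$
Summing over $a$ gives $\sum_{i\in X}\nu(i,X)\le3|X|$.

Now let $X'$ be a suffix of $X$ in the order of facilities. A partner of $i$ comes after $i$, by condition 2. Therefore $\nu(i,X)\le\nu(i,X')$ for $i\in X'$, and $\sum_{i\in X'}\nu(i,X)\le3|X'|$. The nondecreasing weights $c_i(v)$ are a nonnegative combination of indicators of suffixes, which proves the first statement.

Finally, $\nu(i,A_v)$ does not depend on whether $i$ is an anchor. Hence
$$\tfrac12\,\mathbb E\sum_{i\in V_v}c_i(v)\nu(i,A_v)=\mathbb E\sum_{i\in A_v}c_i(v)\nu(i,A_v)\le\tfrac32\sum_{i\in V_v}c_i(v).$$
Summing over $v$ proves the second statement. $\square$

### 4.3 Bounding the installation cost: analysis

**Lemma 4.4** *Dispersing by price has expected total cost at most $36\bar F$.*

**Proof.** Fix the anchors and a dispersed facility $i$. Suppose that the group of scale $a$ pays for $v$, and that $q(v)=l$. By Lemma 4.1 the payment is at most $c_l(v)$.

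Choose a client $j$ of the group with $v\in P_j$ and $q_j=l$. Let $u$ be the lowest node of $P_j$ that is free for $(i,l)$. The witness $w(l,u)$ has scale $a$ and index at most $l$. If $v$ were $u$ or an ancestor of $u$, this witness would lie in $A_v$, and $v$ would not be paid for. So $v$ is not free for $(i,l)$, and $u$ is its lowest free ancestor. In particular, $a$ is determined by $l$ and $v$. Only one group can therefore pay for $v$ with $q(v)=l$.

In this group, let $m(l)=\max_j\sum_{l'\le l}\hat x_{l'j}$, with the maximum over the clients that request $v$. Then $q(v)\le l$ exactly when $\theta\le m(l)$. Thus
$$\Pr[q(v)=l]=m(l)-m(l-1)\le\max_j\hat x_{lj}\le36y_{lv}.$$
The expected payment for $i$ is at most $36W_i$, and Lemma 4.2 completes the proof. $\square$

**Lemma 4.5** *Dispersing by distance has expected total cost at most $(e^{-3}+\frac14)F+3\bar F$.*

**Proof.** Fix the anchors. This fixes the clients $j(v)$, while the aggregate move remains random. A dispersed facility $i$ pays for a node $v$ at most once in this procedure, at a price of at most $c_i(v)$. The client $j=j(v)$ is not narrow, so its cheap or its wide facilities have mass at least $1/3$. There are three cases.

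*The cheap facilities have mass at least $1/3$.* They are all within $r_j$ of $i$, so by (2) we pay for $v$ with probability at most $e^{-3}$. These pairs $(i,v)$ contribute at most $e^{-3}F$.

*The first case fails, and $v$ is not free for $(i,l)$ for any wide $l$.* Every wide facility has $l>i$ and $y_{lv}\ge x_{lj}$. Hence $c_i(v)\le3\sum_{l\text{ wide}}c_l(v)y_{lv}$. These pairs contribute at most $3W$, which is at most $3\bar F$ in expectation.

*The first case fails, and $v$ is free for $(i,l)$ for some wide $l$.* The lowest free node $u$ of $P_j$ is $v$ or lies below it, so $|S_j(v)|\ge|S_j(u)|>12$. Each $a\in S_j(v)$ has $2^{a+2}\le16r_j$. If $v$ is paid for, then no anchor of $A_v$ before $i$ is within $16r_j$ of $i$. So $\nu(i,A_v)>12$. By Lemma 4.3, these pairs contribute at most $3F/12$ in expectation. $\square$

**Theorem 4.6** *There is a randomized polynomial-time algorithm for facility location with ordered hierarchical costs whose expected cost is at most $4O^*+964F^*+28C^*$. In particular, it is a 964-approximation, for any depth of the tree and any opening costs.*

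**Proof.** In expectation, the aggregate move costs at most $9\bar F$ and the anchors cost $F/2$. With Lemmas 4.4 and 4.5 this gives
$$\mathbb E[F']\le\big(\tfrac12+\tfrac14+e^{-3}\big)F+48\bar F\le\tfrac45F+48\bar F .$$

Start by assigning each client $j$ to the first facility $l$ with $x_{lj}>0$. Installing $P_j$ there costs at most $\sum_lx_{lj}\sum_{v\in P_j}c_l(v)\le\bar F$. So initially $F\le n\bar F$ and $C\le14C^*$.

After $\lceil\log_{5/4}n\rceil$ rounds, the expected installation cost is at most $\bar F+240\bar F\le964F^*$. By Lemma 3.1 and induction, the expected connection cost never exceeds $28C^*$. Only facilities of $\mathcal O$ are used, so Lemma 2.1 bounds the opening cost. $\square$

## 5 Hardness beyond one hierarchy

For a request system $H$ and a set $Z$ of services, let $H_Z$ be the graph on $Z$ whose edges are the two-element sets of the form $P\cap Z$ with $P\in H$. The *pair density* $\delta(H)$ is the maximum of $|E(H_Z)|/|Z|$ over nonempty $Z$. We show that large pair density alone makes the problem hard.

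The obstacle in a reduction from a covering problem is the triangle inequality, which lets one facility serve clients from many nearby sets. We build a metric in which one installation of a service accounts for only one set.

### 5.1 Covering by cliques

We start from the following form of the hardness of set cover. It is Feige's reduction [3] with its parameters fixed to constants; see also [16]. The reduction begins with formulas in which each variable occurs five times, so constant parameters bound both the set sizes and the frequencies.

**Fact 5.1** *For every $t$ there are $B$ and $\Delta$ for which the following is NP-hard. Given an integer $K$ and a set system with sets of size at most $B$, each element lying in at most $\Delta$ sets, distinguish between the case that $K$ sets cover all elements and the case that every cover has more than $tK$ sets.*

**Lemma 5.2** *For every integer $t\ge1$ there is a $D$ for which the following is NP-hard. Given $K$ and a graph of maximum degree at most $D$, distinguish between the case that $K$ cliques cover its vertices and the case that more than $tK$ are needed.*

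**Proof.** Take an instance from Fact 5.1 with gap $t+1$ and target $K_0$. By adding copies of singleton sets, assume that each element lies in exactly $\Delta\ge2$ sets. Let $M=t\Delta^2B$ and $K=K_0M$.

The vertices are the pairs $(e,z)$, where $e$ is an element and $z$ assigns a value $z_\sigma\in[M]$ to each set $\sigma\ni e$. For a set $\sigma$ and $a\in[M]$, call $\{(e,z):e\in\sigma,\ z_\sigma=a\}$ a *block*. Two vertices are adjacent if they share a block. The degree is bounded, and a cover by $K_0$ sets gives a cover by $K$ blocks.

Let $Q$ be a clique contained in no block, and fix $u_0\in Q$. For each of the $\Delta$ blocks $J\ni u_0$, fix $u_J\in Q\setminus J$. Every vertex of $Q$ lies in some such $J$, and also in a block $J'\ne J$ containing $u_J$. Distinct blocks share at most $BM^{\Delta-2}$ vertices. Hence $|Q|\le\Delta^2BM^{\Delta-2}$.

Suppose that $tK$ cliques cover the graph. Those contained in no block cover at most $K_0M^\Delta$ vertices. Enlarge the others to blocks, and let $p_\sigma$ be the fraction of the blocks of $\sigma$ that are used. Then
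$$\sum_\sigma p_\sigma\le tK_0\qquad\text{and}\qquad\sum_e\prod_{\sigma\ni e}(1-p_\sigma)\le K_0 .$$
Choose each $\sigma$ independently with probability $p_\sigma$, and add one set for each uncovered element. The resulting cover has expected size at most $(t+1)K_0$. $\square$

### 5.2 Defining the metric

Fix an integer $\alpha\ge1$, the ratio to be ruled out. Take $D$ from Lemma 5.2 for $t=3\alpha+1$, and set
$$p=3(D+1),\qquad R=3\alpha p^2.$$
Let $(X,K)$ be an instance of Lemma 5.2 with $N$ vertices. We may assume $N\le(D+1)K$, since otherwise $K$ cliques cannot suffice.

**Colors.** Greedily find a coloring $\chi_0$ of $X$ in which vertices at distance at most $2R+1$ get different colors. The number $c$ of available colors depends only on $D$ and $R$.

Let $\Gamma$ be the graph on the pairs $(a,S)$ with $a\in[c]$ and $S\subseteq[c]\setminus\{a\}$, in which $(a,S)$ and $(a',S')$ are adjacent if $a\in S'$ and $a'\in S$. For a vertex $e$ of $X$, let $\chi(e)\in\Gamma$ consist of $\chi_0(e)$ and the set of colors of the neighbors of $e$. Then $\chi$ maps cliques to cliques. In the other direction,
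$$\text{if }e,e'\text{ are within distance }2R\text{ and }\chi(e),\chi(e')\text{ are adjacent, then }e,e'\text{ are adjacent.}\tag{4}$$
Indeed, some neighbor of $e$ has color $\chi_0(e')$. It is within $2R+1$ of $e'$, so it equals $e'$.

**The group.** Let $\tilde G$ be the *graph product* over $\Gamma$ of cyclic groups $\tilde G_\gamma$ of order $p$. This is their free product, subject to $\tilde G_\gamma$ and $\tilde G_{\gamma'}$ commuting whenever $\gamma$ and $\gamma'$ are adjacent.

A word whose letters are nontrivial elements of these groups is *reduced* if any two letters from the same $\tilde G_\gamma$ are separated by a letter from some $\tilde G_{\gamma'}$, with $\gamma'$ distinct from and not adjacent to $\gamma$. We use two theorems of Green [4]; see also [7].

- Every element has a reduced word, which is unique up to swapping consecutive letters from adjacent groups.
- $\tilde G$ is residually finite. That is, every finite subset maps injectively into some finite quotient.

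For $\omega\in\tilde G$, let $\mathrm{last}(\omega)$ be the set of $\gamma$ such that some reduced word of $\omega$ ends in $\tilde G_\gamma$. This set is a clique of $\Gamma$, because two letters that can each come last must be swapped with one another.

If $\gamma\notin\mathrm{last}(\omega)$, then appending a nontrivial letter of $\tilde G_\gamma$ to a reduced word of $\omega$ leaves it reduced. Therefore
$$\text{each coset }\omega\tilde G_\gamma\text{ has at most one element }\omega'\text{ with }\gamma\notin\mathrm{last}(\omega').\tag{5}$$

The groups of a clique of $\Gamma$ generate a finite subgroup. So the set $\Omega$ of products of $R+1$ elements, each from such a subgroup, is finite. Let $G$ be a finite quotient of $\tilde G$ into which $\Omega$ maps injectively. The group $G$ depends only on $\alpha$. Write $G_\gamma$ for the image of $\tilde G_\gamma$, which has order $p$. For a clique $\sigma$ of $X$, write $G_\sigma$ for the subgroup generated by the $G_{\chi(e)}$ with $e\in\sigma$.

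**The points.** The points are the pairs $(e,g)\in V(X)\times G$, and each is a facility. Join $(e,g)$ to $(e',g')$ if some clique $\sigma$ contains $e$ and $e'$ and has $g^{-1}g'\in G_\sigma$. The distance between two points is $K/(Np)$ times their hop distance, with the hop distance capped at $R$.

**Lemma 5.3** *For each point $i$ and each $s\in G$ there is a clique $Q(i,s)$ of $X$, possibly empty, with the following property. If $(e,g)$ is fewer than $R$ hops from $i$, and $s,s'$ are distinct elements of $gG_{\chi(e)}$, then $e\in Q(i,s)\cup Q(i,s')$.*

**Proof.** Let $i=(e_0,g_0)$. If $g_0^{-1}s$ has no preimage in $\Omega$, let $Q(i,s)$ be empty. Otherwise let $\omega$ be its unique preimage in $\Omega$. Let $Q(i,s)$ consist of the vertices $e$ within distance $R$ of $e_0$ that have $\chi(e)\in\mathrm{last}(\omega)$. These vertices have distinct and pairwise adjacent images under $\chi$, so they form a clique by (4).

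Now let $(e,g)$ be fewer than $R$ hops from $i$. Then $e$ is within distance $R$ of $e_0$. Also, $g_0^{-1}g$ is the image of a product $\omega_0$ of fewer than $R$ elements of clique subgroups. Thus $\omega_0\tilde G_{\chi(e)}\subseteq\Omega$, and the preimages of $g_0^{-1}s$ and $g_0^{-1}s'$ are distinct elements of this coset. The claim follows from (5). $\square$

### 5.3 Defining the services

We cannot expect a given dense graph to contain a subgraph of our choice, since it may have large girth. The following weaker structure is enough.

**Lemma 5.4** *There is a $d$, depending only on $\alpha$, such that every nonempty graph with at least $d$ times as many edges as vertices has disjoint nonempty vertex sets $U,U'$ and a labeling $\lambda:U\cup U'\to G$ with the following properties.*

1. *Each $b\in U'$ has, for each $s\in G$, a designated neighbor $\varphi_b(s)\in U$ with label $s$.*
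2. *For $\gamma\in\Gamma$ and $Y\subseteq U$, call $b\in U'$ isolated if $\lambda(b)$ is the unique $s\in\lambda(b)G_\gamma$ with $\varphi_b(s)\in Y$. For every $\gamma$ and $Y$, at most $2|U'|/p$ vertices are isolated.*

**Proof.** Let $\Lambda=p^2(|\Gamma|+1)$, and pass to a subgraph of minimum degree at least $d$. Put each vertex in $U$ independently with probability $1/(4\Lambda)$, with a uniformly random label. Let $U'$ consist of the other vertices that have neighbors in $U$ of every label.

For large $d$, each vertex lies in $U'$ with probability at least $1/2$. Then $\mathbb E[|U'|-\Lambda|U|]>0$, and we fix an outcome with $|U'|>\Lambda|U|$. Both sets are then nonempty. Fix the neighbors $\varphi_b(s)$.

Next label the vertices of $U'$ independently and uniformly. For fixed $\gamma$, $Y$ and $b$, each left coset of $G_\gamma$ contains at most one label that makes $b$ isolated. So $b$ is isolated with probability at most $1/p$. By Hoeffding's inequality, property 2 fails for $(\gamma,Y)$ with probability at most $\exp(-2|U'|/p^2)$. There are only $|\Gamma|2^{|U|}\le\exp(|U'|/p^2)$ such pairs, so some labeling works for all of them. $\square$

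### 5.4 Bounding the cost of the reduction

**Theorem 5.5** *For every $\alpha$ there is a $d$ with the following property. For every fixed request system $H$ with $\delta(H)\ge d$, it is NP-hard to approximate instances with requests from $H$ within a factor $\alpha$. This holds with no opening costs, and with fixed service costs that are identical at all facilities.*

**Proof.** Apply Lemma 5.4 to a graph $H_Z$ that attains $\delta(H)$. For $b\in U'$, put $a_b=\varphi_b(\lambda(b))$. Each service $b\in U'$ costs 1. Each service $a\in U$ costs $|\{b:a_b=a\}|$. All other services cost 0, so the costs sum to $2|U'|$.

We use the metric of Section 5.2. For each vertex $e$ of $X$, each $b\in U'$, and each $s\in\lambda(b)G_{\chi(e)}$ other than $\lambda(b)$, place a client at the point $(e,\lambda(b))$. Its request is a member of $H$ whose intersection with $Z$ is $\{b,\varphi_b(s)\}$. There are fewer than $Np|U'|$ clients, and the construction takes polynomial time.

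Suppose first that $V(X)$ can be partitioned into at most $K$ cliques. For each clique $\sigma$ of the partition and each coset $gG_\sigma$, serve all clients located in $\sigma\times gG_\sigma$ at one point of that set. Every client travels at most one hop, so the connection cost is at most $K|U'|$. For a given $\sigma$, a service with label $s$ is needed only for the coset $sG_\sigma$. Each service of positive cost is thus installed at most $K$ times. The total cost is at most $3K|U'|$.

Conversely, take any solution of cost at most $3\alpha K|U'|$. For a service $u\in U\cup U'$, let $n_u$ be the number of facilities that install it. Let $X_u$ be the union of the cliques $Q(i,\lambda(u))$ over these facilities $i$. By the choice of service costs,
$$\sum_{b\in U'}(n_b+n_{a_b})\le3\alpha K|U'|.$$

Call a pair $(e,b)$ *far* if one of its clients travels at least $R$ hops. Such a client pays $RK/(Np)$, so there are at most $N|U'|/p$ far pairs.

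Suppose that $(e,b)$ is not far and $e\notin X_b\cup X_{a_b}$. Apply Lemma 5.3 to the facility serving each client of $(e,b)$. Since $e\notin X_b$, we get $e\in X_{\varphi_b(s)}$ for every $s\in\lambda(b)G_{\chi(e)}$ other than $\lambda(b)$. Hence $b$ is isolated for $\gamma=\chi(e)$ and $Y=\{a\in U:e\notin X_a\}$. By Lemma 5.4, there are at most $2N|U'|/p$ such pairs.

Averaging over $U'$, we find a $b$ with
$$n_b+n_{a_b}+|V(X)\setminus(X_b\cup X_{a_b})|\le3\alpha K+3N/p\le(3\alpha+1)K .$$
Covering the leftover vertices by singletons gives a cover of $X$ by at most $tK$ cliques. So an $\alpha$-approximation would solve the problem of Lemma 5.2. $\square$

**Corollary 5.6** *If all facilities have the same cost function, and this function is a sum of two hierarchical cost functions, then every constant approximation factor is NP-hard.*

**Proof.** Let $H$ be the edge set of the complete bipartite graph $K_{2d,2d}$, so that $\delta(H)=d$. Each client requests one service from each side, and the services of one side form a hierarchy with a single level. $\square$

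## 6 Classification for bounded requests

We need two more lemmas. The first shows that, for bounded requests, a request system is either close to a hierarchy or has large pair density.

**Lemma 6.1** *Let the requests of $H$ have size at most $k$. Let $d$ be the degeneracy of the graph that joins two services when some request contains both. Then $d\le2k\mu(H)$ and $\delta(H)\ge d/2^{k+1}$. Moreover, a tree showing $\mu(H)\le2^d$ can be found in polynomial time.*

**Proof.** Take a tree that attains $\mu(H)$. For each edge of the graph, choose two nodes on the path of a request that carry its endpoints. Charge the edge to the label of the lower node. Each service is charged at most $k\mu(H)$ times, so every subgraph has average degree at most $2k\mu(H)$.

Next take a subgraph of minimum degree $d$, with vertex set $Z_0$. Let $Z$ be a uniformly random subset of $Z_0$. Each of the at least $d|Z_0|/2$ edges of this subgraph is an edge of $H_Z$ with probability at least $2^{-k}$. This proves the bound on $\delta(H)$.

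Finally, order the services so that each has at most $d$ earlier neighbors. Write each request in this order, and form the prefix tree of the resulting words. A node labeled $s$ is determined by a subset of the earlier neighbors of $s$, so there are at most $2^d$ such nodes. $\square$

The second lemma adapts the set cover reduction of [14] to a fixed number of services and facility types.

**Lemma 6.2** *For every $\alpha$ and $k$ there is a $w$ such that $\alpha$-approximation over a fixed pair $(H,\Pi)$ is NP-hard whenever the requests have size at most $k$, and both $|H|$ and the width of $\Pi$ are at least $w$.*

**Proof.** Assume that $\alpha$ is an integer. Take an instance of Fact 5.1 with $t=2\alpha+1$. We may assume it has $N\le BK$ elements. Let $R=2\alpha B$. Color the elements with a constant number $q$ of colors so that elements within $R$ hops in the incidence graph get different colors.

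If $|H|$ is large, the sunflower lemma gives requests $P^1,\dots,P^q$ and services $s_1,\dots,s_q$ such that $s_a\in P^b$ exactly when $a=b$. If the width is large, $\Pi$ has an antichain of types $\tau_S$ indexed by the subsets $S\subseteq[q]$. Let $s_a$ cost $2\alpha K+1$ at every type that is equal to or above some $\tau_S$ with $a\notin S$. All other installation costs are zero. These costs respect $\Pi$, and $s_a$ costs zero at $\tau_S$ exactly when $a\in S$.

An element of color $a$ becomes a client requesting $P^a$. A set becomes a facility of opening cost 1 and type $\tau_S$, where $S$ is the set of its colors. Distances are $K/N$ times the hop distance in the incidence graph, with the hop distance capped at $R$. A cover by $K$ sets gives a solution of cost at most $2K$.

In a solution of cost at most $2\alpha K$, every client uses a set that contains its color. If the set does not contain the client itself, it is at least $R$ hops away. This happens for at most $2\alpha N/R\le K$ clients. The open facilities, together with one set for each of these clients, form a cover of size at most $(2\alpha+1)K$. $\square$

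**Theorem 6.3** *Fix $k$. Let $\mathcal H$ be a nonempty family of request systems with requests of size at most $k$, and let $\mathcal P$ be a nonempty family of posets. Consider the instances over pairs $(H,\Pi)\in\mathcal H\times\mathcal P$, with $H$ and $\Pi$ given in the input. They admit a randomized polynomial-time constant-factor approximation if*

*(a) $|H|$ is bounded over $\mathcal H$, or*

*(b) $\mu(H)$ is bounded over $\mathcal H$ and the width is bounded over $\mathcal P$.*

*If neither condition holds, then for every $\alpha$ there is a pair in $\mathcal H\times\mathcal P$ over which $\alpha$-approximation is NP-hard.*

**Proof.** In case (a), the clients with a given request form an ordinary facility location instance, whose optimum is at most the overall optimum. We approximate each of these boundedly many instances and combine the solutions.

In case (b), Lemma 6.1 gives a tree that uses each label at most $\mu'$ times, for a constant $\mu'$. By Dilworth's theorem we can partition $\Pi$ into a bounded number $w$ of chains. Solve (1) with services in place of nodes. Give each client to a chain whose facilities carry at least $1/w$ of its mass, and rescale its assignment to those facilities.

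This yields $w$ instances on disjoint sets of facilities, each with ordered costs. Now let every tree node cost as much as its label, which can only overestimate the cost of an assignment. We obtain instances of Definition 1.1 whose LP values sum to at most $w\mu'$ times the original value. Theorem 4.6 gives a ratio of $964\,w\mu'$.

Suppose that neither condition holds. If $\mu(H)$ is unbounded, then so is $\delta(H)$ by Lemma 6.1, and Theorem 5.5 applies with any $\Pi$. Otherwise both $|H|$ and the width are unbounded, and Lemma 6.2 applies. $\square$

## 7 Conclusion

We have shown that a hierarchy of any depth admits a constant-factor approximation under ordered installation costs and arbitrary opening costs. For requests of bounded size, this accounts for every nontrivial family in Definition 1.2 that has a constant factor, up to bounded repetition of services and a bounded number of chains of facilities. All remaining families are NP-hard to approximate within any constant.

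Two questions remain. The first is to bring the ratio of Theorem 4.6 close to those known for its special cases. The second is to extend the classification to requests of unbounded size. There, large pair density still implies hardness, and a given tree of bounded repetition still yields a constant factor for orders of bounded width. We do not know whether bounded pair density is enough.
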